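# Risk aversion of ε-Greedy for arbitrary reward distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haupt and Narayanan showed that ε-Greedy, offered a sure payoff and a symmetric lottery of the same mean, chooses the sure payoff with probability tending to one. We determine its choice probabilities for an arbitrary lottery, with no symmetry, moment or equal-mean assumption. They are given by one formula, which is asymptotically correct uniformly in the reward distribution. The formula yields a necessary and sufficient condition for full risk aversion, the exact rate at which the lottery's share of plays vanishes, and the algorithm's certainty equivalent. With exploration rate $t^{-\alpha}$, $0<\alpha<1$, a finite $p$-th moment guarantees full risk aversion if and only if $p\ge 2/(1+\alpha)$. With only a first moment, the preference can reverse completely.

## 1 Introduction

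A learning algorithm that acts on its own estimates also decides which of them get corrected. An action that looks bad is rarely tried, so it keeps looking bad. This works against actions with noisy rewards.

Suppose that one arm pays 0 and the other pays $\pm1$ with equal probability. Haupt and Narayanan (2022, Theorem 1) show that ε-Greedy with vanishing, non-summable exploration chooses the first arm with probability tending to one. Their revised paper (2024) allows symmetric, continuous, sub-Gaussian rewards. Neither theorem gives a rate, and skewed rewards, unequal means and certainty equivalents are studied only by simulation. Which lotteries does the algorithm avoid, how quickly, and at what premium does it accept them?

This article makes three contributions.

1. We give an asymptotic formula for the probability of choosing the risky arm and for its expected number of plays (Theorem 1). It holds under the original assumptions on exploration, and the reward need not even have a mean.

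2. We characterize full risk aversion (Corollaries 1 and 2). It holds for all nondegenerate centered lotteries of finite variance and all nondegenerate symmetric lotteries, but not for all centered lotteries. We find the sharp moment condition (Theorem 2).

3. We measure the bias. With exploration rate $t^{-1/2}$, a centered lottery of variance $\sigma^2$ is played about $1.113\,t^{3/4}$ times in expectation. The premium that makes the algorithm indifferent is about $0.405\,\sigma t^{-1/4}$ (Corollaries 3 and 4).

Section 2 sets up the model. Section 3 proves the formula, and Section 4 derives its consequences. Section 5 reviews related work, and Section 6 concludes.

## 2 Model and Definitions

A safe arm pays 0. A risky arm $r$ pays $\xi_n$ on its $n$-th play, where the $\xi_n$ are independent with law $F$. We assume only that $\mathbb P[\xi_1<0]>0$. Put $S_n=\xi_1+\dots+\xi_n$ and $\pi_n=\mathbb P[S_n<0]$.

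Let $a_t$ be the action in period $t$, let $N(t)$ count the risky plays up to $t$, and put $X_t=S_{N(t)}$. With probability $\varepsilon_t$, ε-Greedy picks an arm uniformly. Otherwise it picks uniformly among the arms of highest average reward, and an untried arm ties with the safe arm. Thus, given the past, $a_t=r$ has probability
$$\varepsilon_t/2\ \text{ if }X_{t-1}<0,\qquad 1/2\ \text{ if }X_{t-1}=0,\qquad 1-\varepsilon_t/2\ \text{ if }X_{t-1}>0 .$$
The process $X_t$ is Haupt and Narayanan's advantage walk.

**Definition 1.** *A schedule $(\varepsilon_t)$ in $[0,1]$ is admissible if $\varepsilon_t\to0$ and $\sum_t\varepsilon_t=\infty$. The algorithm is fully risk-averse at $F$ if $\mathbb P[a_t=r]\to0$.*

The schedule enters our results through
$$\eta(t)=\tfrac12\sum_{s\le t}\varepsilon_s,\qquad K=K_t=\lfloor\eta(t)\rfloor,\qquad t_x=\min\{s\ge0:\eta(s)\ge x\}.$$
Here $\eta(t)$ is the expected number of exploratory risky plays. For an admissible schedule, $K\to\infty$ and $K/t\to0$.

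The distribution enters through
$$u_n=\mathbb P[S_1,\dots,S_n\ge0],\qquad v_n=\mathbb P[S_1,\dots,S_n<0],\qquad u_0=v_0=1.$$
Write $U(n)=\sum_{j=0}^nu_j$ and $V(n)=\sum_{j=0}^nv_j$. These sequences are determined by $(\pi_n)$ through Sparre Andersen's identities (Feller 1971, XII.7):
$$\sum_{n\ge0} u_nz^n=\exp\sum_{n\ge1}\frac{1-\pi_n}{n}z^n,\qquad \sum_{n\ge0} v_nz^n=\exp\sum_{n\ge1}\frac{\pi_n}{n}z^n .\tag{1}$$

Finally, define
$$Q_t=u_t+\int_0^{\eta(t)}v_{\lceil x\rceil}\,u_{t-t_x}\,dx,\qquad D_t=\sum_{K<n\le t}\frac{\pi_n}{n}.$$

## 3 Choice Probabilities of ε-Greedy

**Theorem 1.** *Fix an admissible schedule and $\kappa>0$. As $t\to\infty$, uniformly over all $F$ with $\mathbb P[\xi_1<0]\ge\kappa$,*
$$\text{(a)}\quad\mathbb P[a_t=r]=Q_t+o(1),\qquad\qquad\text{(b)}\quad\mathbb E N(t)=\sum_{s=0}^tQ_s+o\big(te^{-D_t}\big).$$
*If the schedule is non-increasing, then $\sum_{s\le t}Q_s$ lies between two absolute positive multiples of $te^{-D_t}$. In that case $\mathbb EN(t)\big/\sum_{s\le t}Q_s\to1$, with the same uniformity.*

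The intuition is that the risky arm must escape from pessimistic estimates. Each negative sum $S_n$ costs one exploratory play, so an escape after $k$ negative sums begins near period $t_k$. It must then last about $t-t_k$ steps, which suggests the weight $v_ku_{t-t_k}$. The difficulty is that earlier escapes use up exploration and disturb this timing. We show that repeated long escapes are negligible for every distribution.

*Proof.* Let $A_n$ be the number of negative sums among $S_1,\dots,S_n$. The *lattice path* $n\mapsto(A_n,n-A_n)$ steps right at a negative sum and up at a nonnegative sum.

We use the equivalence principle (Feller 1971, XII.8, Lemma 3). It says that, under a uniform permutation of any $n$ real increments, the number of negative partial sums and the index of the first minimum of $S_0,\dots,S_n$ have the same law. Permutations preserve $S_n$. Splitting at the minimum and reversing the first piece therefore gives, for an independent copy $S'$ of $S$,
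$$\mathbb P[A_{k+l}=k,\ S_{k+l}\in\cdot\,]=\mathbb P[S_1,\dots,S_k<0,\ S'_1,\dots,S'_l\ge0,\ S_k+S'_l\in\cdot\,].\tag2$$
In particular, the lattice path visits $(k,l)$ with probability $v_ku_l$. Its expected number of visits to $[0,k]\times[0,l]$ is $V(k)U(l)$. Put $W=V(K)U(t)$.

**Claim 1.** *For every $F$,*
$$(n+1)u_nv_n\le V(n)u_n\le1,\qquad V(k)U(l)\le k+l+1,\qquad V(n)U(n)\ge n+1,\tag3$$
$$V(k)(u_n-u_{n+d})\le (k+d)/n\qquad(n,d\ge1),\tag4$$
$$e^{-1}\le V(n)\,e^{-\sum_{j\le n}\pi_j/j}\le1,\qquad e^{-2}\le \frac{W}{te^{-D_t}}\le e.\tag5$$

*Proof.* The path visits each antidiagonal exactly once, and $u$ and $v$ are non-increasing. This gives (3).

Differentiating (1) gives $nu_n=\sum_{i=1}^n(1-\pi_i)u_{n-i}$. Hence
$$nu_n-(n+d)u_{n+d}\le\sum_{i=1}^n(u_{n-i}-u_{n+d-i})\le U(d-1)-du_{n+d}.$$
So $u_n-u_{n+d}\le U(d-1)/n$, and (4) follows from (3).

Truncating the exponents in (1) at $n$ and setting $z=1$ gives
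$$V(n)\le e^{\sum_{j\le n}\pi_j/j},\qquad U(n)\le e^{\sum_{j\le n}(1-\pi_j)/j}.$$
The product of these bounds is at most $e(n+1)$. By (3), each is therefore tight up to a factor $e$. This gives (5). □

Summing the definition of $Q_s$ yields
$$\sum_{s=0}^tQ_s=U(t)+\int_0^{\eta(t)}v_{\lceil x\rceil}U(t-t_x)\,dx\le2W.\tag6$$
For a non-increasing schedule, $t_x\le\lceil t/2\rceil$ whenever $x\le K/2$. The sum is then at least $V(\lfloor K/2\rfloor)U(\lfloor t/2\rfloor)\ge W/4$. By (5), it remains to prove (a) and (b).

Let $\nu_k$ be the index of the $k$-th negative sum, with $\nu_0=0$. The path enters column $k$ at height $H_k=\nu_k-k$ and makes $\ell_k=\nu_{k+1}-\nu_k-1$ upward steps there. If $\nu_k=\infty$, set $H_k=\infty$ and $\ell_k=0$. The next inequality is the main tool.

**Claim 2.** *For every $F$ and all integers $k\ge1$ and $m,J\ge0$,*
$$\mathbb E\big[\min(\ell_k,J+1);\ H_k\ge m\big]\le v_{k+m}\,U(J).$$

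*Proof.* Let $\lambda=\min\{n\ge1:S_n\ge0\}$, and put $q(w)=\mathbb P[\lambda<\infty,\ S_\lambda\ge w]$ for $w>0$. Split at the first index $i$ that minimizes $S_1,\dots,S_j$, and reverse the first $i$ increments. This gives
$$\mathbb P[S_1,\dots,S_j\ge w]=\sum_{i=1}^j\mathbb P[\lambda=i,\ S_\lambda\ge w]\,u_{j-i}.$$
The sum over $1\le j\le J+1$ is at most $q(w)U(J)$. By the Markov property at $\nu_k$, it suffices to show
$$\mathbb E[q(-S_{\nu_k});\ m\le H_k<\infty]\le v_{k+m}.$$

We have $\{H_k=l\}=\{A_{k+l}=k,\ S_{k+l}<0\}$. By (2), and with $x=-S_k$, the left side equals
$$\mathbb E\Big[\mathbf 1\{S_1,\dots,S_k<0\}\sum_{l\ge m}\mathbf 1\{S'_1,\dots,S'_l\ge0,\ S'_l<x\}\,q(x-S'_l)\Big].$$
Fix $x$ and reverse the first $l$ increments of $S'$. The expectation of the $l$-th summand becomes the probability that $S'$ has a weak record maximum at time $l$, that this record is below $x$, and that the next weak record is at least $x$.

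These events are disjoint for different $l$. For $l\ge m$, each implies $\max_{j\le m}S'_j<x$. The expression is therefore at most
$$\mathbb P[S_1,\dots,S_k<0,\ S_k+S'_j<0\text{ for all }j\le m]=v_{k+m}.\qquad□$$

**Claim 3.** *For every $F$, $h\ge0$ and $m\ge1$, each of the following events has probability at most $2\sqrt{(h+1)/m}$:*

*(i) $\ell_k\ge1$ for some $k\in[m,m+h]$;*

*(ii) $\ell_k\ge1$ and $H_k\ge m$ for some $k\in[1,h+1]$.*

*Proof.* Let $p$ be either probability. We first show
$$p\le V(h)u_m.\tag7$$
In case (ii), the path visits $(k,m)$ for some $k\le h$, which gives (7).

In case (i), form a walk $\hat S$ from the increments $\xi_{\nu_k+1}$, $k\ge1$, using fresh draws if $\nu_k=\infty$. It has the law of $S$. A completed stretch of negative sums ends with a step to a value above all of them. By induction over stretches, $\ell_k\ge1$ implies $\hat S_k>\hat S_j$ for all $j<k$. The last maximum of $\hat S$ on $[0,m+h]$ then lies in $[m,m+h]$. This has probability $\sum_{i=0}^hu_{m+h-i}v_i\le V(h)u_m$.

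If $V(h)U(m)<2(h+1)$, then (7) gives $p\le\min\{1,2(h+1)/m\}$, which suffices. So assume $V(h)U(m)\ge2(h+1)$.

Let $k$ be the first column witnessing the event. Restart the walk at the stopping time $\nu_k+1$, where $S\ge0$. Let $Z\le m$ count the upward steps of the restarted lattice path inside $[0,h]\times[0,m]$. Conditionally on the past, $1+Z$ has mean at least $V(h)U(m)-h\ge V(h)U(m)/2$.

The original walk lies above the restarted one, so
$$\sum_{j=k}^{k+h}\min(\ell_j,m+1)\ge1+Z.$$
These columns lie in a fixed range of $2h+1$ values. They satisfy $j\ge m$ in case (i) and $H_j\ge m$ in case (ii). Claim 2 now gives
$$p\,V(h)U(m)/2\le(2h+1)v_mU(m).$$
Combining this with (7) and (3) yields $p^2\le4(h+1)u_mv_m\le4(h+1)/m$. □

We next translate positions on the path into periods. Take independent uniform variables $\omega_s$ on $[0,1]$, independent of the walk. Play $r$ in period $s$ when $\omega_s$ is at most the required probability. Call period $s$ *forced* if $\omega_s\le\varepsilon_s/2$, and let $\Xi(t)$ count the forced periods up to $t$. By the strong law, $\Xi(t)/\eta(t)\to1$ almost surely. Every forced period is a risky play, and every play from a negative sum is forced. Hence
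$$N(t)\ge\Xi(t),\qquad A_{N(t)}\le\Xi(t)+1.\tag8$$

Let $T_n$ be the period of the $n$-th risky play, with $T_0=0$, and let $\tau_k=T_{\nu_k+1}$. Write $\mathbb P_S$ for probability given the entire walk, and put $\bar\varepsilon_i=\sup_{s\ge i}\varepsilon_s$.

Fix $\gamma\in(0,1/10)$ and an integer $R\ge4$. Below, $C$ denotes absolute constants. How large $t$ must be depends only on the schedule, $\kappa$, $\gamma$ and $R$.

Suppose $H_k\le R^2k$. Of the plays up to $\tau_k$, exactly $k$ start from negative sums, and $H_k+1$ start from nonnegative sums. The $i$-th play of the second kind is forced with conditional probability at most $\bar\varepsilon_i$. So $\Xi(\tau_k)-k\ge0$ has $\mathbb P_S$-mean at most $\sum_{i\le R^2k+1}\bar\varepsilon_i=o(k)$. Since $\tau_k\ge k$, the strong law supplies $k_0\ge1/\gamma$, independent of the walk, such that
$$\mathbb P_S\big[t_{(1-\gamma)k}\le\tau_k<t_{(1+\gamma)k}\big]\ge1-\gamma\qquad\text{if }k\ge k_0\text{ and }H_k\le R^2k.\tag9$$

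Put $K'=\lfloor(1-2\gamma)K\rfloor$. For $0\le k\le K'$, let $t_k^\pm=t_{(1\pm\gamma)k}$ if $k\ge k_0$, and let $t_k^\pm=0$ otherwise. Define the non-increasing functions
$$f^-(k)=\lfloor(1-\gamma)(t-t_k^+)\rfloor,\qquad f^+(k)=\lceil(1+\gamma)(t-t_k^-)\rceil .$$
We have $t_k^+\le t_{(1-\gamma)K}$, and $\eta$ gains at least $\gamma K-1$ between $t_{(1-\gamma)K}$ and $t$. Since $\varepsilon_s\to0$,
$$\min_{k\le K'}f^-(k)/K\to\infty.\tag{10}$$

Call an index $n$ in column $k$ *regular* if $H_k\le R^2k$ and at most $K$ of the sums $S_j$ with $\nu_k<j\le n$ are zero.

**Claim 4.** *For large $t$, let $n$ be a regular index at position $(k,l)$ with $k\le K'$. If $l\ge f^+(k)$, then $\mathbb P_S[T_n\le t]\le2\gamma$. If $l\le f^-(k)$, then $\mathbb P_S[T_{n+1}\ge t]\le2\gamma$.*

*Proof.* In the first case, $T_n\ge\tau_k+l-R^2K-1$. By (10), this exceeds $t$ whenever $\tau_k\ge t_k^-$. That inequality is automatic for $k<k_0$, and (9) covers $k\ge k_0$.

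In the second case, $T_{n+1}\le\tau_k+l+I$, where $I$ counts the safe plays between $\tau_k$ and $T_{n+1}$. A zero sum contributes one such play on average. The $i$-th sum of this stretch, if positive, contributes at most $\bar\varepsilon_i$. The conditional mean of $I$ is therefore at most
$$K+\sum_{i\le l}\bar\varepsilon_i=o(t-t_k^+).$$
For $k\ge k_0$, apply (9) and Markov's inequality. For $k<k_0$, note that $\tau_k$ is no later than the $((R^2+1)k_0+1)$-th forced period, which does not depend on $t$ or on the walk. □

Claim 4 suggests the approximations
$$Q^-=\sum_{k\le K'}v_ku_{f^+(k)+RK},\qquad Q^+=\sum_{k\le K'}v_ku_{f^-(k)},\qquad M^\pm=\sum_{k\le K'}v_kU(f^\pm(k)).$$

**Claim 5.** *For large $t$, $|Q^\pm-Q_t|\le C\gamma$ and $|M^\pm-\sum_{s\le t}Q_s|\le C\gamma W$.*

*Proof.* We have $v_{K'}\le2V(K)/K$. So the range $x>K'$ contributes at most $C\gamma W$ to (6). To bound its contribution to $Q_t$, separate $t-t_x\le K$ from $t-t_x>K$. By (3), the contribution is at most
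$$v_{K'}\big(\bar\varepsilon_{K'}U(K)+(\eta(t)-K')u_K\big)\le C\gamma .$$
For later use, this also shows
$$V(K)u_t\le Q_t\le V(K)u_{t-t_{K'}}+C\gamma.\tag{11}$$

If $\lceil x\rceil=k\le K'$, then $f^-(k)\le t-t_x\le f^+(k)$. The remaining parts of $Q_t$ and of (6) thus lie in $[Q^-,Q^+]$ and $[M^-,M^+]$. We bound the lengths of these intervals.

Replace $f^-(k)$ by $t-t_k^+$, and replace both $f^+(k)$ and $f^+(k)+RK$ by $t-t_k^-$. By (4) and (10), this changes $Q^\pm$ by at most $C\gamma$. It changes $M^\pm$ by at most $C\gamma W$, because $U(n+d)-U(n)\le dU(n)/n$.

For any monotone $g:[0,(1-\gamma)K]\to[0,b]$,
$$\sum_{k=k_0}^{K'}v_k\,|g((1+\gamma)k)-g((1-\gamma)k)|\le4\gamma V(K)b.\tag{12}$$
To see this, fix a level $y$. The indices $k$ for which $y$ lies strictly between the two values of $g$ are contained in $[a,(1+3\gamma)a]$, where $a\ge1/\gamma$ is the least of them. Their total weight is at most $4\gamma av_a\le4\gamma V(K)$. Integrating over $y$ gives (12).

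Apply (12) to $g(x)=u_{t-t_x}\le u_K\le1/V(K)$ and to $g(x)=U(t-t_x)\le U(t)$. □

**Claim 6.** *Part (b) holds.*

*Proof.* We first bound the expected number of irregular indices in $[0,K]\times[0,t]$. There are three kinds.

*Columns $1\le k\le K/R$ with $H_k>R^2k$.* They have at most $K/R\le W/R$ entry points. By Claim 2, their upward steps contribute at most $U(t)\sum_{1\le k\le K/R}v_{Rk}\le W/R$.

*Columns $k>K/R$ with $H_k>R^2k$.* They are entered above height $RK$. The probability that some column $k\le K$ is entered above that height is at most $V(K)u_{RK}$. Their entry points therefore contribute at most $KV(K)u_{RK}\le W/R$.

For their upward steps we have two bounds. Claim 2 gives $Kv_{RK}U(t)$. Alternatively, restart the walk at the first entry above height $RK$. The restarted walk lies above the original, so each step in question is a visit of the restarted path to $[0,K]\times[0,t+K]$. This gives $2WV(K)u_{RK}$. By (3), the geometric mean of the two bounds is at most $W\sqrt{2/R}$.

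*Indices with too many zeros.* Each zero ends its column with probability at least $\kappa$. From any zero on, the column has on average at most $U(t)$ points of height at most $t$. These indices contribute at most $(K+1)(1-\kappa)^KU(t)=o(W)$.

The total is at most $CW/\sqrt R$ for large $t$.

Now $1+\mathbb EN(t)=\sum_{n\ge0}\mathbb P[T_n\le t]$, and indices above height $t$ contribute nothing. By (8) and the independence of $\Xi$ and the walk, columns $k>K'$ contribute at most
$$v_{K'}U(t)\,\mathbb E(\Xi(t)+1-K')^+\le C\gamma W.$$
By Claim 4, the remaining columns contribute between $M^-$ and $M^+$, up to an error $C(\gamma+R^{-1/2})W$. Apply Claim 5 and (5), and note that $W\ge K+1\to\infty$. Since $\gamma$ and $R$ were arbitrary, (b) follows. □

**Claim 7.** *Part (a) holds.*

*Proof.* Put $K''=\lceil(1+\gamma)K\rceil$. Call the walk *good* if the following conditions hold.

1. $\ell_k=0$ for $K'\le k\le K''$.
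2. No $k\in[1,K]$ has $\ell_k\ge1$ and $H_k\ge RK$.
3. No $k\in[1,K]$ has $\ell_k\ge RK$ and $H_k\ge Rk$.
4. No column $k\le K$ contains more than $K$ zeros.

By Claim 3, the first two fail with probabilities at most $C\sqrt\gamma$ and $2/\sqrt R$. By Claim 2 and (3), the third fails with probability at most
$$\sum_{k=1}^K\frac{v_{Rk}U(RK)}{RK}\le\frac{V(RK)U(RK)}{R^2K}\le\frac3R.$$
The fourth fails with probability $o(1)$. By (8), we also have $A_{N(t-1)}\le K''$ with probability $1-o(1)$. Write $\delta=\sqrt\gamma+R^{-1/2}$.

*Upper bound.* Consider a good walk, and work on the event $A_{N(t-1)}\le K''$.

Suppose first that $H_{K'}\le2RK$, so that $H_{K'}\le R^2K'$. By (9), $\tau_{K'}<t$ outside an event of conditional probability $\gamma$. Then $K'\le A_{N(t-1)}\le K''$, and condition 1 gives $X_{t-1}<0$.

Otherwise let $k$ be the last column before $K'$ with $\ell_k\ge1$. Condition 2 gives $H_k<RK$, and hence $\ell_k>RK$. By conditions 3 and 4, every index in this column is regular.

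If $H_k+\ell_k\le f^-(k)$, apply Claim 4 to the last index of the column. Outside an event of conditional probability $2\gamma$, the algorithm has left the column by period $t-1$, so again $X_{t-1}<0$. If instead $H_k+\ell_k>f^-(k)$, then by (10) the path visits $(k,f^-(k))$. A union bound over $k$ gives
$$\mathbb P[X_{t-1}\ge0]\le Q^++C\delta.\tag{13}$$

*Lower bound.* Let $Z$ count the upward steps into points $(k,l)$ with $k\le K'$ and $0\le l-f^+(k)<RK$. Since $f^+$ is non-increasing, $l-f^+(k)$ strictly increases along upward steps, so $Z\le RK$. Each column has at most one entry point, so $\mathbb EZ\ge RK\,Q^--K$. Therefore $\mathbb P[Z\ge1]\ge Q^--1/R$.

On a good walk with $Z\ge1$, let $n$ be the index of such a step and $k$ its column. Condition 2 and (10) give $H_k<RK<\ell_k$, so every index in the column is regular. Apply Claim 4 to $\nu_k$ and to $n$. With conditional probability at least $1-4\gamma$, we get $\tau_k<t<T_n$. Hence
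$$\mathbb P[X_{t-1}\ge0,\ X_t\ge0]\ge Q^--C\delta.\tag{14}$$

By Claim 5, and since $\delta$ is arbitrary, the left sides of (13) and (14) both equal $Q_t+o(1)$. Their difference is at least $\frac\kappa2\mathbb P[X_{t-1}=0]$. So ties have vanishing probability, and (a) follows from $\varepsilon_t\to0$. □

This proves the theorem. ∎

The constant $\kappa$ was used only to control zeros of the walk. Any fixed $F$ in our model satisfies the hypothesis for some $\kappa$.

## 4 Risk Attitudes Across Reward Distributions

### 4.1 Risky Choices

Whether a lottery is avoided depends on how often its sums are negative at sample sizes between $\eta(t)$ and $t$.

**Corollary 1.** *For a non-increasing admissible schedule, ε-Greedy is fully risk-averse at $F$ if and only if*
$$\sum_{\eta(t)<n\le t}\frac{\mathbb P[S_n<0]}{n}\to\infty.$$

*Proof.* The sum is $D_t$. Full risk aversion gives $\mathbb EN(t)=o(t)$, so $D_t\to\infty$ by Theorem 1.

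Conversely, $\eta(s)/s$ is non-increasing, so $t-t_{K'}\ge\gamma t$ for large $t$. By (11) and (5),
$$Q_t\le W/(\gamma t)+C\gamma\le Ce^{-D_t}/\gamma+C\gamma.$$
Let $t\to\infty$ and then $\gamma\to0$. □

**Corollary 2.** *ε-Greedy is fully risk-averse at $F$ for every admissible schedule if and only if*
$$\liminf_{n\to\infty}\frac1n\sum_{j\le n}\pi_j>0.\tag{15}$$
*Moreover, if the safe arm faces finitely many risky arms that each satisfy (15), then for every admissible schedule it is chosen with probability tending to one.*

Condition (15) holds for nondegenerate symmetric laws, for nondegenerate centered laws of finite variance, and for laws of negative mean. The corollary therefore contains both versions of Haupt and Narayanan's theorem.

*Proof.* Suppose (15) fails. Choose $0=n_0<n_1<\cdots$ with $\sum_{j\le n_i}\pi_j\le n_i/i$, and set $\varepsilon_s=1/i$ on $(n_{i-1},n_i]$. This schedule is admissible and non-increasing. It has $\eta(n_i)\ge n_i/(2i)$, so $D_{n_i}\le2$. By Corollary 1, full risk aversion fails.

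Now take $d\ge1$ risky arms satisfying (15), and define $\eta$ with $1/(d+1)$ in place of $1/2$. For each arm, (3), (5) and summation by parts give a constant $c>0$ such that
$$\limsup_{t\to\infty}\mathbb P[H_{2K+1}\ge RK]\le\limsup_{t\to\infty}\frac{V(2K)}{V(RK)}=O(R^{-c}).$$
An arm with a negative sum is played only in exploration, and each arm is explored $K(1+o_{\mathbb P}(1))$ times. So there are $O_{\mathbb P}(K)$ risky plays up to $t$.

Whenever some risky arm has a nonnegative sum, a risky play occurs with probability at least $1/2$. The $i$-th such play is therefore exploratory with conditional probability at most $2\bar\varepsilon_i$. Hence all but $o_{\mathbb P}(K)$ exploratory plays of each arm start from negative sums.

Each arm's current column is thus $K(1+o_{\mathbb P}(1))$. By Claim 3(i), its current sum is negative with probability tending to one. □

### 4.2 Rates of Convergence

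**Corollary 3.** *Let $\varepsilon_t=ct^{-\alpha}$ with $c,\alpha\in(0,1]$, and suppose $\frac1n\sum_{j\le n}\pi_j\to\beta$. Then*
$$\mathbb EN(t)\sim\frac{\Gamma(1+\beta-\alpha\beta)}{\Gamma(1+\beta)\,\Gamma(2-\alpha\beta)}\;te^{-D_t}.$$
*In particular, if $F$ is symmetric, or centered with finite variance, then*
$$\mathbb EN(t)\sim\frac{\Gamma\big(\frac{3-\alpha}2\big)}{\Gamma\big(\frac32\big)\,\Gamma\big(2-\frac\alpha2\big)}\,\sqrt{t\,\eta(t)}.$$

*Proof.* The measures $\frac1n\sum_j\pi_j\delta_{j/n}$ converge locally to $\beta$ times Lebesgue measure. So $\exp\sum_{j\le n}\pi_j/j$ is regularly varying with index $\beta$. Integrating $(e^{-x}-\mathbf 1\{x\le1\})/x$ against these measures shows that
$$\sum_j\frac{\pi_j}{j}e^{-j/n}-\sum_{j\le n}\frac{\pi_j}{j}$$
converges. Karamata's Tauberian theorem (Feller 1971, XIII.5) and (1) now give
$$\frac{V(K)}{V(t)}\sim e^{-D_t},\qquad U(t)V(t)\sim\frac{t}{\Gamma(1+\beta)\Gamma(2-\beta)},$$
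with $V$ and $U$ regularly varying of indices $\beta$ and $1-\beta$.

Expression (6) is the Stieltjes convolution of $U$ with $s\mapsto1+\int_0^{\eta(s)}v_{\lceil x\rceil}dx$. The latter function is asymptotic to $V(K_s)$ and has index $\theta=\beta(1-\alpha)$. Multiplying Laplace transforms and applying Karamata's theorem again,
$$\sum_{s\le t}Q_s\sim\frac{\Gamma(1+\theta)\Gamma(2-\beta)}{\Gamma(2+\theta-\beta)}V(K)U(t).$$
Theorem 1 gives the first statement.

In the two special cases, $\pi_n\to1/2$ and $\sum_n(\pi_n-\frac12)/n$ converges. For symmetric laws, this follows from the concentration bound $\mathbb P[S_n=0]=O(n^{-1/2})$. For finite variance, convergence of the series is Spitzer's theorem (Feller 1971, XVIII.5). Hence $e^{-D_t}\sim\sqrt{\eta(t)/t}$. □

### 4.3 Heavy Tails

Without a variance, a fair lottery can conceal its losses in events that are too rare to have been observed.

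**Theorem 2.**

*(i) Let $1<p<2$, and let the schedule be admissible and non-increasing. ε-Greedy is fully risk-averse at every nondegenerate centered law with a finite $p$-th moment if and only if $\eta(t)=O(t^{2-2/p})$.*

*(ii) For every admissible schedule there is an integrable centered law, bounded above by 1, for which $\mathbb P[a_t=r]\to1$.*

For $\varepsilon_t=t^{-\alpha}$ with $0<\alpha<1$, the condition in (i) reads $p\ge2/(1+\alpha)$.

*Proof. Sufficiency in (i).* Let $S_n^*=\max_{0\le j\le n}S_j$ and $h(m)=\mathbb E[S_\lambda;\lambda\le m]$, with $\lambda$ as in Claim 2. Time $j$ is a weak record with probability $u_j$. Summing the increments between records gives
$$\mathbb ES_n^*=\sum_{j=0}^nu_jh(n-j).$$
Thus $\mathbb ES_K^*\le U(K)h(K)$ and $\mathbb ES^*_{2t}\ge U(t)h(K)$.

The Marcinkiewicz–Zygmund inequality gives $\mathbb ES_K^*\ge\frac12\mathbb E|S_K|\ge c\sqrt K$ for some $c>0$. Also $\mathbb ES_n^*=o(n^{1/p})$. To see this, split $\xi_1$ into a bounded centered part and a centered part of small $L^p$ norm. Apply Doob's inequality to both, using the von Bahr–Esseen bound $\mathbb E|S_n|^p\le2n\mathbb E|\xi_1|^p$ for the second. By (3),
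$$\frac Wt\le\frac{(2K+1)U(t)}{tU(K)}\le\frac{(2K+1)\mathbb ES^*_{2t}}{t\,\mathbb ES_K^*}=o\big(\sqrt K\,t^{1/p-1}\big).$$
This tends to zero, so (5) and Corollary 1 apply.

Both remaining parts use independent centered components
$$\zeta_i=\mu_i(1-n_iI_i),\qquad I_i\sim\text{Bernoulli}(1/n_i),\quad \mu_i>0,\quad n_i\ge2.$$
Say that a component *jumps* when $I_i=1$. We also use Kolmogorov's inequality for the reversed martingale of averages. For a centered walk $Y$ with step variance $s^2$, it states that
$$\mathbb P\Big[\sup_{n\ge m}|Y_n/n|\ge x\Big]\le\frac{s^2}{mx^2}.\tag{16}$$
By (8), $\eta(t)/2\le N(t)\le t$ with probability tending to one. It therefore suffices to make $S_n$ positive throughout that range.

*Necessity in (i).* Suppose $\eta(t)/t^{2-2/p}$ is unbounded. Let $\zeta_0$ be a fair $\pm1$ variable. Recursively put $s_i^2=\operatorname{Var}(\zeta_0+\dots+\zeta_{i-1})$, and choose $n_i\ge2n_{i-1}$ such that $\mu_i=2s_i/\sqrt{\eta(n_i)}$ satisfies
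$$\|\zeta_i\|_p\le2\mu_in_i^{1-1/p}\le2^{-i}.$$
Let $F$ be the law of $\sum_{i\ge0}\zeta_i$. It is centered and has a finite $p$-th moment.

With probability at least $\prod_{j\ge i}4^{-n_i/n_j}\ge1/16$, no component $j\ge i$ jumps in the first $n_i$ draws. These components then add at least $\mu_i$ to each average. Independently, by (16), the earlier components have average above $-\mu_i$ for all $n\ge\eta(n_i)/2$ with probability at least $1/2$. Hence $\limsup_t\mathbb P[a_t=r]\ge1/32$.

*Part (ii).* Take $\mu_i=1/(i(i+1))$, and choose $n_i\ge n_{i-1}^2$ with $\eta(n_i)\ge i^5n_{i-1}$. The sum $\sum_{i\ge1}\zeta_i$ is integrable, centered and at most 1. For $n_i\le t<n_{i+1}$, consider its averages over $\eta(t)/2\le n\le t$. The following hold simultaneously for all such $n$, with probability tending to one.

- Components $j\ge i+2$ do not jump, and they contribute $1/(i+2)$.
- Components $j<i$ contribute at least $-i^{-2}$. This follows from (16), since their total variance is at most $n_{i-1}$.
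- Components $i$ and $i+1$ contribute at least $-2i^{-3/2}$. Indeed, the averages of $n_jI_j$ form a nonnegative reversed martingale of mean one, so their supremum exceeds $\sqrt i$ with probability at most $i^{-1/2}$.

The total is positive for large $i$. □

### 4.4 Unequal Expected Rewards and Certainty Equivalents

Because Theorem 1 is uniform in $F$, the risky arm may carry a premium that depends on the horizon. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put
$$\Psi(y)=2\Phi(y)-1+2y\varphi(y)-2y^2(1-\Phi(y)).$$
This function increases strictly from 0 to 1 on $[0,\infty)$, and it equals $1/2$ at $y^*\approx0.405$.

**Corollary 4.** *Let the risky arm pay $b$ plus centered noise with a fixed law of variance $\sigma^2\in(0,\infty)$. For every admissible schedule,*
$$\sup_{b\ge0}\Big|\mathbb P[a_t=r]-\Psi\big(b\sqrt{\eta(t)}/\sigma\big)\Big|\to0.$$
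*In particular, premiums $b_t\ge0$ give limiting choice probability $1/2$ exactly when $b_t\sim y^*\sigma/\sqrt{\eta(t)}$. They give limiting probability 0 exactly when $b_t=o(\eta(t)^{-1/2})$.*

*Proof.* It suffices to consider sequences along which $b\sqrt K/\sigma\to y\in[0,\infty]$. If $y=\infty$, then (8) and (16) give $\mathbb P[a_t=r]\to1$.

If $y<\infty$, then $b\to0$, and Theorem 1 applies with a fixed $\kappa$. Let $\theta_n$ be the first minimizer of $S_0,\dots,S_n$, so that $\mathbb P[\theta_n=k]=v_ku_{n-k}$. Let $\theta_\infty$ be the first global minimizer, or $\infty$ if none exists. By (10) and (11), for large $t$,
$$\mathbb P[\theta_\infty\le K]\le Q_t\le\mathbb P[\theta_{RK}\le K]+C\gamma.$$

By Donsker's theorem, $\theta_{RK}/K$ converges in law to the minimizer of $B_s+ys$ on $[0,R]$, where $B$ is a standard Brownian motion. For $y=0$, letting $R\to\infty$ and $\gamma\to0$ gives $Q_t\to0$. For $y>0$, (16) gives $\limsup\mathbb P[\theta_\infty\ne\theta_{RK}]\le1/(Ry^2)$. So $Q_t$ tends to the probability that $B_s+ys$ attains its global minimum by time 1.

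The largest drop below the time-1 value is exponential with rate $2y$, independently of the past. The time-1 value minus the minimum on $[0,1]$ has the law of $\max_{s\le1}(B_s+ys)$. By the reflection formula, the probability is
$$\int_0^\infty2ye^{-2yx}\big[1-\Phi(x-y)+e^{2xy}(1-\Phi(x+y))\big]dx=\Psi(y).\qquad□$$

## 5 Related Work

**Risk preferences of learning rules.** The closest work is Haupt and Narayanan (2022, 2024). The question, the advantage walk, its connection to persistence probabilities and the notion of an algorithm's certainty equivalent are theirs. The underlying mechanism is the hot stove effect of Denrell and March (2001). Theorem 1 replaces Haupt and Narayanan's limit for symmetric lotteries by a formula for general lotteries. Theorem 2 shows how far their conclusion can be extended.

**Random walks in greedy algorithms.** Bayati et al. (2020) and Zhou et al. (2026) analyze greedy policies through the probability that a running average never crosses a threshold. They study regret without continuing exploration. Here exploration keeps reviving an abandoned arm, so the number and timing of crossings matter.

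**Fluctuation theory.** Identities (1) and (2) come from the work of Sparre Andersen and Spitzer, as presented by Feller (1971). Claim 2 was suggested by Bertoin's (1993) decomposition of a walk into its positive and negative parts. The square-root bounds of Claim 3 resemble the noise-stability bound of Peres (2004). The Brownian model with two fixed speeds is the oscillating Brownian motion of Keilson and Wellner (1978). The examples in Theorem 2 adapt the idea of Feller's (1945) fair game in which one side is almost certain to be ahead.

## 6 Conclusion and Discussion

Against a safe arm, the asymptotic choice probabilities of ε-Greedy depend on a lottery only through the numbers $\mathbb P[S_n<0]$. Under a non-increasing admissible schedule, the lottery's expected share of plays is of order $e^{-D_t}$. The premium needed to offset the bias is of order $\eta(t)^{-1/2}$, far above the statistical scale $t^{-1/2}$.

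The results have two limitations. The relative-error statement concerns the cumulative number of plays, while for a single period we prove only additive accuracy. The formula also treats one risky arm, and for several risky arms we obtain only the sufficient condition of Corollary 2.
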